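\documentclass[twocolumn,aps,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Manifold Capacity, One Neuron at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A perceptron can classify $P$ random object manifolds in $N$ dimensions
only up to a critical ratio $P/N$, which Chung, Lee and Sompolinsky
computed by the replica method. We give a short elementary proof of
their formula, for every margin $\kappa\ge0$ and for manifolds of any
dimensionality, size and shape. It rests on an exact identity: each
added neuron lowers the mean squared readout error by the probability
that an error remains. This identity is the classical formula for the
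area of a plane convex set. No Gaussian comparison inequality, minimax
theorem or kinematic formula is used.
\end{abstract}
\maketitle

As an object changes in position, scale or contrast, the responses it
evokes in a neural population trace out a manifold \cite{dicarlo}. One
measure of the quality of such a representation is its capacity, the
number of manifolds per neuron that a linear readout can sort into two
random classes. Chung, Lee and Sompolinsky \cite{cls} obtained the
capacity for line segments, Euclidean balls and $L_p$ balls, and later
for general shapes \cite{cls2}. Their formula extends those of Cover
\cite{cover} and Gardner \cite{gardner} for points. Its derivations by
replicas and by the cavity method \cite{mezard,clark} are not rigorous.

Gardner's formula was proved by Shcherbina and Tirozzi \cite{st}. The
simplest rigorous argument we know for general $\kappa\ge0$ is
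Stojnic's \cite{stojnic}, which is written for points but adapts to
manifolds. It applies Gordon's comparison inequality \cite{gordon} once
above capacity and, after a minimax exchange, once below; this scheme is
now known as the convex Gaussian min-max theorem \cite{toh}. At zero
margin one can instead quote the phase transition for random cones
\cite{almt}, as in recent work on neural manifolds \cite{slatton}. That
theorem rests on the conic kinematic and Steiner formulas and on the
concentration of intrinsic volumes. Here we prove the capacity formula
with none of these tools. A change of variables on the circle gives the
exact mean and variance of the number of neurons needed, and Chebyshev's
inequality then gives both sides of the transition.

\paragraph*{Line segments:}

The simplest model in Ref.~\cite{cls} has $P$ segments
$\{\mathbf{x}^\mu+Rs\mathbf{u}^\mu:|s|\le1\}$ in $\R^N$. The components
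of $\mathbf{x}^\mu$ and $\mathbf{u}^\mu$ are independent standard
Gaussians, and the labels $y^\mu=\pm1$ are independent of them. A unit
vector $\bw$ induces fields $h_0^\mu=y^\mu\bw\cdot\mathbf{x}^\mu$ and
$h^\mu=y^\mu\bw\cdot\mathbf{u}^\mu$. It classifies the segments with
margin $\kappa\ge0$ if $h_0^\mu-R|h^\mu|\ge\kappa$ for all $\mu$. Let
$Q_N$ be the probability that such a vector exists. The capacity is
$\alpha_c$ if, as $N\to\infty$ with $P/N\to\alpha$, we have $Q_N\to1$
for $\alpha<\alpha_c$ and $Q_N\to0$ for $\alpha>\alpha_c$.

We group the data by neuron. The vectors
$\bg_j=(y^\mu x_j^\mu,y^\mu u_j^\mu)_{\mu\le P}$ are independent
standard Gaussian vectors in $\R^{2P}$. Let $C$ be the product of $P$
copies of the wedge $C_*=\{(h_0,h):h_0\ge R|h|\}$, and let $\be\in C$
consist of $P$ copies of $e_*=(1,0)$. Up to normalization, a solution is
a vector $\bw\ne0$ with
\begin{equation}
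\sum_{j=1}^N w_j\bg_j\in\kappa\|\bw\|\be+C. \label{eq:sol}
\end{equation}
Other manifolds will only change the cone, so we treat
Eq.~\eqref{eq:sol} in general. Angular brackets denote expectation.

\medskip\noindent\textbf{Theorem.} \emph{Let $C\subset\R^M$ be a closed
convex cone, $\be\in C$ and $\kappa\ge0$. Let $\bg_1,\bg_2,\dots$ be
independent standard Gaussian vectors in $\R^M$. Put
$r_1=\dist(\bg_1,\kappa\be+C)$ and
\[
N_c=\langle r_1^2\rangle,\qquad \sigma^2=\Var(r_1^2)-2N_c .
\]
The probability $Q_N$ that Eq.~\eqref{eq:sol} has a solution $\bw\ne0$
obeys}
\begin{equation}
\begin{aligned}
1-Q_N&\le\sigma^2/(N-N_c)^2 &&\text{if }N>N_c,\\
Q_N&\le2\sigma^2/(N-N_c)^2 &&\text{if }N<N_c.
\end{aligned}\label{eq:main}
\end{equation}

For a product of $P$ cones $C_*$, the variable $r_1^2$ is a sum of $P$
independent copies of $\delta^2$, where $\delta$ is the distance from a
standard Gaussian vector to $\kappa e_*+C_*$. Hence
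$N_c=P\langle\delta^2\rangle$ and $\sigma^2\le P\langle\delta^4\rangle$.
The bounds \eqref{eq:main} are then $O(1/N)$ whenever
$\alpha\langle\delta^2\rangle\ne1$, so
\begin{equation}
\alpha_c^{-1}=\langle\delta^2\rangle. \label{eq:cap}
\end{equation}
We first prove the theorem and then evaluate Eq.~\eqref{eq:cap}.

\paragraph*{Exact cavity theory:}

The proof has four steps.

\emph{(i) The residual error.} For a weight vector with any number of
components, define
\[
F(\bw)=\dist\Big(\sum_j w_j\bg_j,\ \kappa\|\bw\|\be+C\Big).
\]
This function is continuous, and its zeros other than $\bw=0$ are the
solutions. It is also \emph{sublinear}, that is, positively homogeneous
and subadditive, and hence convex. Indeed,
$\kappa(\|\bw\|+\|\bw'\|-\|\bw+\bw'\|)\be\in C$, so the sum of the
target sets for $\bw$ and $\bw'$ lies in the target set for $\bw+\bw'$.

Fix the first weight and optimize the others:
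\[
r_n=\inf\{F(\bw):\bw\in\R^n,\ w_1=1\}.
\]
Then $r_1\ge r_2\ge\dots\ge0$, with $r_1$ as in the theorem. Let $K$ be
the number of indices $n$ with $r_n>0$, so that $r_n>0$ exactly when
$K\ge n$. We claim that
\begin{equation}
\Pr(K<N)\le Q_N\le2\Pr(K<N). \label{eq:sandwich}
\end{equation}
If $r_N=0$, then $F$ has infimum zero on the unit sphere of $\R^N$,
because $w_1=1$ forces $\|\bw\|\ge1$. By compactness there is a
solution, which proves the first inequality. For the second, consider
the probability that some solution has $\mathbf{a}\cdot\bw>0$. By
rotation invariance it is the same for every unit vector $\mathbf{a}$.
Averaging over uniformly random $\mathbf{a}$ shows that it is at least
$Q_N/2$. Taking $\mathbf{a}$ along the first axis shows that it is at
most $\Pr(r_N=0)$.

\emph{(ii) Two identities in the plane.} Let $H:\R^2\to[0,\infty)$ be
sublinear. Put $f(\phi)=H(\cos\phi,\sin\phi)$, and let $\rho(\psi)$ be
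the infimum of $H$ on the line tangent to the unit circle at angle
$\psi$. The function $f$ is Lipschitz; set $f'=0$ on the null set where
it has no derivative. With integrals over one period,
\begin{align}
\oint\rho^2&=\oint\big(f^2-f'^2\big), \label{eq:area}\\
\oint\rho^4&=\oint\big(f^4-2f^2f'^2-\tfrac13f'^4\big).
\label{eq:inertia}
\end{align}
Equation \eqref{eq:area} is classical \cite{santalo}: both sides are
twice the area of the convex set with support function $f$ and radial
function $\rho$.

To prove both, suppose first that $f$ is smooth and positive. Along the
ray at angle $\phi$, the gradient of $H$ has radial component $f$ and
angular component $f'$, so it points in the direction
\[
\psi(\phi)=\phi+\arctan(f'/f).
\]
Where this ray crosses the tangent line at angle $\psi(\phi)$, the
gradient is normal to the line. By convexity, the crossing point
minimizes $H$ on the line, so $\rho(\psi)=f/\cos(\psi-\phi)$. Thus
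\[
\rho(\psi)^2=f^2+f'^2,\qquad
\frac{d\psi}{d\phi}=\frac{f(f+f'')}{f^2+f'^2}.
\]
Convexity gives $f+f''\ge0$, so $\psi$ is nondecreasing, and it advances
by $2\pi$ in one period. For any continuous $G$, substitution yields
\begin{equation}
\oint\rho^2G(\rho^2)\,d\psi=\oint f(f+f'')\,G(f^2+f'^2)\,d\phi.
\label{eq:subst}
\end{equation}
Take $G(x)=1$ and $G(x)=x$. Integration by parts replaces $ff''$ by
$-f'^2$, $f^3f''$ by $-3f^2f'^2$, and $ff'^2f''$ by $-f'^4/3$. This
gives Eqs.~\eqref{eq:area} and \eqref{eq:inertia}.

For general $H$, average over small rotations with a smooth kernel and
add a small multiple of the norm. This produces sublinear $H_k$ with
smooth $f_k>f$, such that $f_k\to f$ uniformly and $f_k'\to f'$
boundedly almost everywhere. Since $H_k\to H$ from above, the infima
$\rho_k\le f_k$ converge to $\rho$ pointwise. Both identities pass to
the limit by bounded convergence.

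\emph{(iii) Adding a neuron.} Fix $n\ge1$, and optimize all of $n+1$
weights except the first and the last:
\[
H(\xi,\eta)=\inf_{\mathbf{v}\in\R^{n-1}}F(\xi,\mathbf{v},\eta).
\]
Like $F$, this function is nonnegative and sublinear. By definition,
\[
f(0)=r_n,\qquad \rho(0)=\inf_\eta H(1,\eta)=r_{n+1}.
\]
Taking $\mathbf{v}=0$ bounds $f$ by
$L=\|\bg_1\|+\|\bg_{n+1}\|+\kappa\|\be\|$. So $H$ is $L$-Lipschitz, and
$f$, $f'$ and $\rho$ have finite moments. Rotating the pair
$(\bg_1,\bg_{n+1})$ preserves its law and rotates $H$. The law of
$(f(\phi),f'(\phi),\rho(\phi))$ is therefore the same at every angle.
After taking expectations in Eqs.~\eqref{eq:area} and
\eqref{eq:inertia}, we may thus drop the integrals and evaluate at angle
zero.

It remains to find $f'(0)$. Condition on $\bg_1,\dots,\bg_n$. If
$r_n=0$, then $f$ has a minimum at zero and $f'(0)=0$. If $r_n>0$,
consider the residuals
\[
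\sum_{j\le n}w_j\bg_j-\kappa\|\bw\|\be-\mathbf{c},
\qquad w_1=1,\quad\mathbf{c}\in C.
\]
Their norms have infimum $r_n$, so some sequence of them converges to a
vector $\bz$ of norm $r_n$, chosen without reference to $\bg_{n+1}$.
Appending a weight $\eta$ increases $\|\bw\|\ge1$ by at most $\eta^2/2$.
Hence
\[
H(1,\eta)\le\|\bz+\eta\bg_{n+1}\|+\tfrac12\kappa\|\be\|\eta^2,
\]
with equality at $\eta=0$. A convex function touched from above by a
differentiable one is differentiable at the contact point, with the same
slope. Since $f(\phi)=\cos\phi\,H(1,\tan\phi)$ near zero,
\[
f'(0)=\bz\cdot\bg_{n+1}/\|\bz\|.
\]
Conditionally on $\bg_1,\dots,\bg_n$ this is a standard Gaussian, with
second moment $1$ and fourth moment $3$. Equations \eqref{eq:area} and
\eqref{eq:inertia} now read
\begin{align}
\langle r_n^2\rangle-\langle r_{n+1}^2\rangle&=\Pr(K\ge n),
\label{eq:rec2}\\
\langle r_n^4\rangle-\langle r_{n+1}^4\rangle
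&=2\langle r_n^2\rangle+\Pr(K\ge n). \label{eq:rec4}
\end{align}

\emph{(iv) Summing over neurons.} Summing Eq.~\eqref{eq:rec2} gives
$\langle K\rangle\le\langle r_1^2\rangle<\infty$. So almost surely
$r_n=0$ for large $n$, and since $r_n\le r_1$, its moments tend to zero.
The two recursions then telescope to
$\langle r_n^2\rangle=\sum_{k\ge n}\Pr(K\ge k)$ and
\[
\langle r_1^4\rangle=\sum_{k\ge1}(2k+1)\Pr(K\ge k)
=\langle K^2+2K\rangle.
\]
In other words,
\begin{equation}
\langle K\rangle=N_c,\qquad\Var K=\sigma^2. \label{eq:moments}
\end{equation}
Chebyshev's inequality and Eq.~\eqref{eq:sandwich} give
Eq.~\eqref{eq:main}. This proves the theorem.\hfill$\square$

\paragraph*{$D$-dimensional balls:}

Now let the manifolds be
$\{\mathbf{x}^\mu+R\sum_{i=1}^Ds_i\mathbf{u}_i^\mu:\|\vec s\|\le1\}$,
again with independent standard Gaussian components. Each has a center
field $h_0$ and a vector $\vec h$ of $D$ axis fields, and the smallest
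field on it is $h_0-R\|\vec h\|$. Thus Eq.~\eqref{eq:cap} applies with
$C_*=\{h_0\ge R\|\vec h\|\}$ and $e_*=(1,\vec0)$.

Write the Gaussian vector as $(t_0,\vec t\,)$ and put $t=\|\vec t\|$. By
symmetry about the axis of the cone, $\delta$ is the distance in the
plane from $(t_0-\kappa,t)$ to the wedge $h_0\ge R|h|$. The point is
inside the wedge if $t_0\ge\kappa+Rt$. It projects to the apex if
$t_0\le\kappa-t/R$, and to the edge with direction $(R,1)$ in between.
Therefore the capacity is given by
\begin{align}
\alpha_D^{-1}(\kappa,R)=\int_0^\infty\!\!dt\,&\chi_D(t)\bigg[
\int_{\kappa-t/R}^{\kappa+Rt}\!\!Dt_0\,
\frac{(Rt+\kappa-t_0)^2}{1+R^2}\nonumber\\
&+\int_{-\infty}^{\kappa-t/R}\!\!Dt_0\,
\big((\kappa-t_0)^2+t^2\big)\bigg], \label{eq:balls}
\end{align}
where $\chi_D$ is the density of $t$ and $Dt_0$ is the standard Gaussian
measure. This is Eq.~(5) of Ref.~\cite{cls}. For $D=1$ it is their
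Eq.~(3) for line segments.

The limiting forms found there follow directly. Write
$\alpha_0^{-1}(\kappa)=\langle(\kappa-t_0)_+^2\rangle$ for Gardner's
result. By dominated convergence, $\alpha_D^{-1}$ tends to
$\alpha_0^{-1}$ as $R\to0$ and to $\alpha_0^{-1}+D$ as $R\to\infty$.
The bounds
\[
\frac{(\kappa+Rt-t_0)_+}{\sqrt{1+R^2}}\le\delta\le(\kappa+Rt-t_0)_+
\]
give $\alpha_D\to\alpha_0(\kappa+R\sqrt D)$ as $D\to\infty$ with
$R\sqrt D$ fixed. For fixed $R>0$, the bound
$|\delta-Rt/\sqrt{1+R^2}|\le|t_0-\kappa|$ gives
$\alpha_D\sim(1+R^{-2})/D$.

\paragraph*{$L_p$ balls:}

If $\vec s$ ranges over any nonempty bounded set $S\subset\R^D$, the
cone is
\[
C_*=\{(h_0,\vec h):h_0+R\,\vec s\cdot\vec h\ge0
\text{ for all }\vec s\in S\}.
\]
It is closed and convex and contains $e_*$, so Eq.~\eqref{eq:cap} holds
for every shape. For the unit $L_p$ ball with $p>1$, H\"older's
inequality turns the constraint into $h_0\ge R\|\vec h\|_q$ with
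$1/p+1/q=1$. For $0<p\le1$ the ball has the same convex hull as the
$L_1$ ball, and $q=\infty$. In all cases
\begin{equation}
\alpha_c^{-1}=\Big\langle
\min_{t_0+z_0-R\|\vec t+\vec z\|_q\ge\kappa}
\big(z_0^2+\|\vec z\|^2\big)\Big\rangle_{t_0,\vec t}\,.
\label{eq:lp}
\end{equation}
At $q=2$ this is the variational formula of Ref.~\cite{cls}. (The factor
$\frac12$ printed in their Eqs.~(2) and (4) should be omitted, as it is
in their Eqs.~(3) and (5).)

\paragraph*{Discussion:}

The proof explains why the inverse capacity is a mean squared distance.
With a single neuron, each manifold contributes $\langle\delta^2\rangle$
to the mean squared error. By Eq.~\eqref{eq:rec2}, further neurons
remove one unit each on average, for as long as any error remains. About
$P\langle\delta^2\rangle$ neurons are therefore needed. The same
threshold governs the volume of solutions, through which
Ref.~\cite{cls} defines capacity. Since $\langle\delta^2\rangle$ is
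continuous in $\kappa$, below capacity a slightly larger margin is
attainable with probability tending to one, and the volume is then
positive. We have not addressed the fractions of manifolds that touch or
lie in the margin planes, which Ref.~\cite{cls} also computes.

Several ingredients have precedents. Adding one variable at a time is
the idea of the cavity method \cite{mezard,clark}, and rotating a pair
of Gaussian vectors is the device of Maurey and Pisier \cite{pisier}. At
$\kappa=0$, the quantities in Eq.~\eqref{eq:moments} are the known mean
and variance of the intrinsic volumes of the polar cone \cite{almt,mt}.
The Gaussian kinematic formula \cite{taylor} suggested to us that such
exact relations should persist at positive margin. What we have not
found elsewhere is the use of the plane area formula to make the cavity
step exact. The same step determines the whole distribution of $K$,
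which yields exponentially small error probabilities and the shape of
the transition at finite size (see below).

\paragraph*{Supplementary material:}

The following refinement is not needed for the capacity formula. For
$\lambda\ge0$ and $\gamma=(1+2\lambda)^{-1/2}$, we show that
\begin{equation}
\langle e^{-\lambda r_1^2}\rangle=\langle\gamma^K\rangle.
\label{eq:law}
\end{equation}
Take $G(x)=e^{-\lambda x}$ in Eq.~\eqref{eq:subst} and put
$E(x)=\int_0^xe^{-\lambda u^2}du$. Integration by parts gives
\[
\oint\rho^2e^{-\lambda\rho^2}=\oint e^{-\lambda f^2}
\big[f^2e^{-\lambda f'^2}-(1-2\lambda f^2)f'E(f')\big],
\]
which extends to all $H$ as in step (ii). A standard Gaussian $\zeta$
satisfies
$\langle\zeta E(\zeta)\rangle=\langle e^{-\lambda\zeta^2}\rangle=\gamma$.
Define
\[
A_n=\langle e^{-\lambda r_n^2}1_{K\ge n}\rangle,\qquad
B_n=\langle e^{-\lambda r_{n+1}^2}1_{K\ge n}\rangle.
\]
Step (iii) now gives
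$\partial_\lambda B_n=\gamma^{-1}\partial_\lambda A_n+\gamma A_n
=\partial_\lambda(A_n/\gamma)$. Since $A_n=B_n$ at $\lambda=0$,
\[
A_n=\gamma B_n=\gamma\,[\Pr(K=n)+A_{n+1}].
\]
Iterating from $n=1$ and adding $\Pr(K=0)$ proves Eq.~\eqref{eq:law}.

Thus $r_1^2$ has the law of a chi-squared variable with a random number
$K$ of degrees of freedom. Because $r_1\le\|\bg_1\|+\kappa\|\be\|$, it
follows that $K$ has a finite exponential moment. For $P$ manifolds of a
fixed shape the left side of Eq.~\eqref{eq:law} factorizes, so $K$ is
distributed exactly as a sum of $P$ independent copies of its value for
one manifold. By Chernoff's bound and Eq.~\eqref{eq:sandwich}, the
convergence of $Q_N$ is exponentially fast for every
$\alpha\ne\alpha_c$.

Finally, the best margin over unit vectors is a Lipschitz function of
the data. Adding $\tau\bw$ to every $y^\mu\mathbf{x}^\mu$, with $\bw$
optimal and $\tau>0$, raises it by at least $\tau$, so its gradient is
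nonzero wherever it exists. The gradient of a Lipschitz function
vanishes almost everywhere on each level set, so the best margin almost
surely differs from $\kappa$. Hence, if neurons $2,\dots,N+1$ admit a
solution, they almost surely admit one that tolerates a small positive
weight on neuron $1$. This sharpens Eq.~\eqref{eq:sandwich} to
\[
\Pr(K<N)\le Q_N\le\Pr(K\le N).
\]
For one manifold $0<\Pr(K=0)<1$, so $\sigma^2$ is a positive multiple of
$P$. The central limit theorem gives
\[
Q_N=\int_{-\infty}^{(N-N_c)/\sigma}Dt+o(1)
\]
as $P\to\infty$, uniformly in $N$. At $\kappa=0$ the chi-squared mixture
is the Gaussian Steiner formula \cite{mt}, and the Gaussian shape of the
transition is due to Goldstein, Nourdin and Peccati \cite{gnp}.

\begin{thebibliography}{99}

\bibitem{dicarlo} J. J. DiCarlo and D. D. Cox, Trends Cogn. Sci.
\textbf{11}, 333 (2007).

\bibitem{cls} S. Chung, D. D. Lee, and H. Sompolinsky, \emph{Linear
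readout of object manifolds}, arXiv:1512.01834.

\bibitem{cls2} S. Chung, D. D. Lee, and H. Sompolinsky, Phys. Rev. X
\textbf{8}, 031003 (2018).

\bibitem{cover} T. M. Cover, IEEE Trans. Electron. Comput.
\textbf{EC-14}, 326 (1965).

\bibitem{gardner} E. Gardner, J. Phys. A \textbf{21}, 257 (1988).

\bibitem{mezard} M. M\'ezard, J. Phys. A \textbf{22}, 2181 (1989).

\bibitem{clark} D. G. Clark and H. Sompolinsky, \emph{Simplified
derivations for high-dimensional convex learning problems},
arXiv:2412.01110.

\bibitem{st} M. Shcherbina and B. Tirozzi, Commun. Math. Phys.
\textbf{234}, 383 (2003).

\bibitem{stojnic} M. Stojnic, \emph{Another look at the Gardner
problem}, arXiv:1306.3979.

\bibitem{gordon} Y. Gordon, Israel J. Math. \textbf{50}, 265 (1985).

\bibitem{toh} C. Thrampoulidis, S. Oymak, and B. Hassibi, in
\emph{Conference on Learning Theory} (2015), p.~1683.

\bibitem{almt} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp,
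Inf. Inference \textbf{3}, 224 (2014).

\bibitem{slatton} W. Slatton, C.-N. Chou, and S. Chung, \emph{Linear
readout of neural manifolds with continuous variables},
arXiv:2603.10956.

\bibitem{santalo} L. A. Santal\'o, \emph{Integral Geometry and Geometric
Probability} (Addison-Wesley, 1976), Chap.~1.

\bibitem{pisier} G. Pisier, in \emph{Probability and Analysis}, Lecture
Notes in Math. Vol.~1206 (Springer, 1986), p.~167.

\bibitem{mt} M. B. McCoy and J. A. Tropp, \emph{From Steiner formulas
for cones to concentration of intrinsic volumes}, arXiv:1308.5265.

\bibitem{taylor} J. E. Taylor, \emph{A Gaussian kinematic formula},
Ann. Probab. \textbf{34}, 122 (2006).

\bibitem{gnp} L. Goldstein, I. Nourdin, and G. Peccati, \emph{Gaussian
phase transitions and conic intrinsic volumes: Steining the Steiner
formula}, arXiv:1411.6265.

\end{thebibliography}

\end{document}
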